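# Local asymptotic minimax bounds with unbounded loss for null recurrent diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Höpfner and Zeller proved LAMN for a class of null recurrent diffusions and showed that maximum likelihood is locally asymptotically minimax for bounded loss. We remove the boundedness. One explicit estimator attains their bound for every continuous subconvex loss. For squared error the bound is infinite, and we find the exact minimax risk, which is of order $n^{-\alpha}\log n$. The same estimator attains it, but maximum likelihood does not. With $m$ secondary parameters, its risk in the information norm is too large by the factor $(m+3)/(m+1)$.

**Key words:** null recurrence, LAMN, unbounded loss, local asymptotic minimax bound, excursions

**AMS Mathematics Subject Classifications:** 62F12, 62M05, 62C20, 60J60

Höpfner and Kutoyants [HK 03] (for $m=0$) and Höpfner and Zeller [HZ 17] (for arbitrary $m$) considered continuous observation of

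$$d\xi_t=\Big(\vartheta_1f_1+\sum_{\nu=1}^m\vartheta_{2,\nu}f_{2,\nu}\Big)(\xi_t)\,dt+dB_t,\qquad t\in[0,n],\qquad f_1(x)=\frac{x}{1+x^2}. \tag{1}$$

We take the diffusion coefficient to be $1$; the time change $t\mapsto t/\sigma^2$ reduces the general case to this one. For $|\vartheta_1|<\frac12$ the process is null recurrent with index $\alpha=\frac12-\vartheta_1$. The model is locally asymptotically mixed normal (LAMN) at rate $n^{\alpha/2}$, with limit information $\Sigma V$, where $\Sigma$ is a deterministic matrix and $V$ a Mittag-Leffler variable. Theorem 2 of [HZ 17] gives a local asymptotic minimax bound for *bounded* loss functions, and the maximum likelihood (ML) estimator attains it.

Since $E(1/V)=\infty$, the limit law has no variance, and [HZ 17] set aside comparison of estimators by second moments. We show that mean squared errors do have sharp asymptotics, and that they separate estimators with the same limit law. Let $T_n$ be the ML estimator computed from the path up to its last visit to the starting point. Under the assumptions of [HZ 17] we prove the following.

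* $T_n$ attains the local asymptotic minimax bound for every continuous subconvex loss, with no growth condition (theorem 1).
* The local minimax mean squared error is asymptotic to $\frac{\alpha}{\Gamma(1-\alpha)}\operatorname{tr}(\Sigma^{-1})\,n^{-\alpha}\log n$, and $T_n$ attains it uniformly on compact sets. We also find how the constant depends on the size of the neighbourhood, and the minimax order for powers $p>2$ (theorem 2).
* The ML estimator misses the quadratic bound at every parameter value (theorem 3).

**Example 1:** Let $m=0$ and $\vartheta_1=0$, so that $\xi$ is Brownian motion. The local minimax mean squared error is asymptotic to $\sqrt2\,\pi^{-3/2}n^{-1/2}\log n$. The ML estimator, set to $0$ when the observed information is below $1$, has asymptotically three times this error. The factor $3$ is the same for all $\vartheta_1\in(-\frac12,\frac12)$.

The informal reason is this. Squared error is governed by rare paths which leave early and do not return before time $n$. On such a path the unfinished excursion looks transient and shifts the score for $\vartheta_1$ by about $\log n$. The resulting bias contributes to the risk at leading order.

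The minimax theorem under LAMN is due to Jeganathan [Je 82] and Le Cam, see [LY 90]. The weak limits in [HK 03] and [HZ 17] rest on [HL 03]. The usual route to unbounded loss, through Ibragimov and Khasminskii [IH 81] and Yoshida [Yo 11], needs inverse moments of the information, which are not available here. Discarding an incomplete cycle is a familiar device in regenerative statistics, see e.g. [Fe 24]; here it is what restores efficiency. We also borrow the weighted van Trees inequality of [BMZ 87] (see also [GL 95]) and the method of mixtures [dKL 04].

## 1 The setting

### 1.1 Assumptions, estimators, excursions

Put $d=1+m$, $\psi=(f_1,f_{2,1},\dots,f_{2,m})^\top$, $\Theta=(-\frac12,\frac12)\times\mathbb R^m$, $\alpha(\vartheta)=\frac12-\vartheta_1$ and $\langle x\rangle=\sqrt{1+x^2}$. The starting point $x_0$ is fixed. We keep the assumption of [HZ 17].

**Assumption 1:** The $f_{2,\nu}$ are Lipschitz, and

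i) $F_{2,\nu}(x)=\int_0^xf_{2,\nu}$ has finite limits as $x\to\pm\infty$;

ii) $\int|\psi(x)|^2\langle x\rangle^{1-\varepsilon}dx<\infty$ for every $\varepsilon>0$;

iii) the components of $\psi$ are linearly independent on every nonempty open set.

By the Lipschitz property, $|\psi|\ge|\psi(x)|/2$ on an interval around $x$ of length proportional to $|\psi(x)|$. So ii) with $\varepsilon=\frac14$ gives

$$|\psi(x)|^2\le C\langle x\rangle^{-1/2}. \tag{2}$$

Let $Q^\vartheta$ be the law of $\xi$, which is defined for all $\vartheta\in\mathbb R^d$, and put

$$Y_t=\int_0^t\psi(\xi_r)\,d\xi_r,\qquad J_t=\int_0^t\psi\psi^\top(\xi_r)\,dr,\qquad S_t=Y_t-J_t\vartheta .$$

Under $Q^\vartheta$, $S$ is a martingale with bracket $J$. Up to time $t$, the log-likelihood ratio of $Q^{\vartheta+h}$ to $Q^\vartheta$ is $h^\top S_t-\frac12h^\top J_th$, and $J_t$ is a.s. invertible for $t>0$ ([HZ 17], lemma 2). By Itô's formula, $Y_t=\int_{x_0}^{\xi_t}\psi-\frac12\int_0^t\psi'(\xi_r)dr$. Hence $Y$ and $S$ can be evaluated at random times and along excursions. Our estimators are

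$$\hat\vartheta_t=J_t^{-1}Y_t,\qquad \hat\vartheta^\circ_t=1_{\{J_t\ge I\}}\,\hat\vartheta_t,\qquad T_n=\hat\vartheta^\circ_{g_n},\qquad g_n=\sup\{t\le n:\xi_t=x_0\}. \tag{3}$$

The first is the ML estimator. The second only guards against nearly singular information. We write $U_t=\hat\vartheta^\circ_t-\vartheta$ and $|x|_W^2=x^\top Wx$.

As in [HZ 17], let

$$\mu(x)=\langle x\rangle^{2\vartheta_1}e^{2\sum_\nu\vartheta_{2,\nu}F_{2,\nu}(x)},\qquad \Psi^\pm=e^{2\sum_\nu\vartheta_{2,\nu}F_{2,\nu}(\pm\infty)},\qquad D=\frac{2^\alpha\Gamma(\alpha)}{\Gamma(1-\alpha)},$$

$$\Sigma=\frac{D}{\Psi^++\Psi^-}\int\psi\psi^\top\mu\,dx,\qquad Z=(\Sigma V)^{-1/2}G. \tag{4}$$

Here $V$ is the first passage time over $1$ of the subordinator with Laplace exponent $q^\alpha$, and $G\sim\mathcal N(0,I)$ is independent of $V$. We have $P(V\le v)\sim v/\Gamma(1-\alpha)$ as $v\downarrow0$. In the proofs we use

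$$w=\frac{\mu}{\mu(x_0)},\quad s(x)=\int_{x_0}^x\frac{dy}{w(y)},\quad M=\int\psi\psi^\top w\,dx,\quad b=\frac{\Psi^++\Psi^-}{D\,\mu(x_0)},\quad \beta=\frac b{\Gamma(1-\alpha)} .$$

Thus $\Sigma=M/b$. These quantities are continuous in $\vartheta$, and $M$ is positive definite.

Let $L$ be the semimartingale local time at $x_0$ and $\tau_u=\inf\{t:L_t>u\}$. Let $\mathbf n$ be the Itô measure of excursions $\omega$ from $x_0$, with lifetime $\zeta$. We use the following classical facts ([RY 99], chapter XII; [SVY 07]).

* $\tau$ is a driftless subordinator with Laplace exponent $\Phi$ and Lévy tail $\bar\Pi(t)=\mathbf n(\zeta>t)$. Its Lévy measure has a nonincreasing density $\pi$ [Kn 81].
* Under $\mathbf n$, the path is strong Markov and moves like $\xi$ until the hitting time $H$ of $x_0$. Moreover
$$\mathbf n\Big[\int_0^\zeta\varphi(\omega_t)dt\Big]=\int\varphi\,w\,dx,\qquad \mathbf n(\omega\text{ hits }x)=\frac1{2|s(x)|}. \tag{5}$$
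* Let $\xi^t$ be the path stopped at $t$ and $\omega^{(n)}$ the excursion straddling $n$. For functionals $F\ge0$, the compensation formula gives
$$E\,F(\xi^{g_n},\omega^{(n)},n-g_n)=\int_0^\infty E\Big[1_{\{\tau_u\le n\}}\int_{\{\zeta>n-\tau_u\}}F(\xi^{\tau_u},\omega,n-\tau_u)\,\mathbf n(d\omega)\Big]du. \tag{6}$$

Throughout, $n\ge2$. The constants $c,C>0$ are uniform for $\vartheta$ in a compact set $\mathcal K\subset\Theta$, and may depend on the order $k$ of a moment. We drop $\vartheta$ from the notation when possible.

**Lemma 1:** a) Uniformly on $\mathcal K$, $\Phi(q)\sim bq^\alpha$ as $q\to0$ and $\bar\Pi(t)\sim\beta t^{-\alpha}$ as $t\to\infty$. For $t\ge1$ we have $\bar\Pi(t)\le Ct^{-\alpha}$ and $\pi(t)\le Ct^{-1-\alpha}$.

b) For $l\ge1$ and $t>0$,

$$Q(L_t\le l)=Q(\tau_l\ge t)\le Clt^{-\alpha}, \tag{7}$$

$$Q(L_n\le l,\ g_n>n/2)\le C(ln^{-\alpha})^2. \tag{8}$$

For fixed $\vartheta$, part a) is classical [Ka 75]. We need the uniformity.

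Let $\Delta_l$ be the supremum of $|S_t-S_r|+|J_t-J_r|$ over $r,t\le\tau_l$ belonging to the same closed excursion interval.

**Lemma 2:** For all $k\ge2$ and $l\ge1$,

$$\Big\|\sup_{t\le\tau_l}|S_t|\Big\|_k+\|J_{\tau_l}-lM\|_k\le C\sqrt l,\qquad \|\Delta_l\|_k\le Cl^{1/k},\qquad Q\big(\lambda_{\min}(J_{\tau_l})<cl\big)\le Cl^{-k}, \tag{9}$$

$$\Big\|\sup_{t\le\tau_1}|U_t|\Big\|_k\le C,\qquad \Big\|\sup_{\tau_l\le t\le\tau_{2l}}|U_t|\Big\|_k\le \frac C{\sqrt l},\qquad \big|l\,E[U_{\tau_l}U_{\tau_l}^\top]-M^{-1}\big|\le \frac C{\sqrt l}. \tag{10}$$

### 1.2 The proofs

**Proof of lemma 1:** 1) Minimize $\int(\frac12\varphi'^2+q\varphi^2)w\,dx$ subject to $\varphi(x_0)=1$. The minimizer is bounded and solves $\frac12(w\varphi')'=qw\varphi$ off $x_0$. The minimum is $z=\frac12(\varphi'(x_0-)-\varphi'(x_0+))$. By the Itô–Tanaka formula, $\varphi(\xi_t)e^{-qt+zL_t}$ is a local martingale, bounded up to $\tau_1$. Hence $z=\Phi(q)$.

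For a weight $v$, let $\mathcal E_y(v)$ be the minimum of $\int_y^\infty(\frac12\varphi'^2+q\varphi^2)v\,dx$ subject to $\varphi(y)=1$. For $v_0(x)=x^{1-2\alpha}$ and $y=0$, the minimizer is a multiple of the Bessel-type function $x^\alpha K_\alpha(\sqrt{2q}\,x)$, which gives $\mathcal E_0(v_0)=q^\alpha/D$. For $R>y$,

$$\Big(1-\Big(2\mathcal E_y(v)\int_y^R\frac{dx}{v}\Big)^{1/2}\Big)_+^2\,\mathcal E_R(v)\;\le\;\mathcal E_y(v)\;\le\;\mathcal E_R(v)+q\int_y^Rv\,dx .$$

The upper bound follows by extending a competitor by the constant $1$. The lower bound follows by estimating $|\varphi(R)-1|$ with Cauchy–Schwarz.

Since $q=o(q^\alpha)$, we obtain $\mathcal E_R(v_0)\sim q^\alpha/D$ for fixed $R$. Also $w(x)/v_0(x)\to\Psi^+/\mu(x_0)$ as $x\to\infty$, uniformly on $\mathcal K$. Apply the same inequalities to $w$ and let $R$ grow. This yields $\mathcal E_{x_0}(w)\sim q^\alpha\Psi^+/(D\mu(x_0))$ uniformly. Adding the left half-line gives $\Phi(q)\sim bq^\alpha$.

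2) Let $\vartheta_n\to\vartheta$ and $t_n\to\infty$. The nonincreasing functions $y\mapsto t_n^{\alpha(\vartheta_n)}\bar\Pi_{\vartheta_n}(t_ny)$ have Laplace transforms converging to $bq^{\alpha-1}$. So they converge pointwise to $\beta y^{-\alpha}$, which proves the uniform asymptotics of $\bar\Pi$.

By concavity, $\Phi(q)\le Cq^\alpha$ for $q\le2$. The remaining bounds in a), and (7), follow from

$$\bar\Pi(t)\le2\Phi(1/t),\qquad \pi(t)\le\tfrac2t\bar\Pi(t/2),\qquad Q(\tau_l\ge t)\le2l\Phi(1/t).$$

For $t<1$, (7) is trivial. Likewise $\int_0^ny\pi(y)dy\le2n\Phi(1/n)\le Cn^{1-\alpha}$.

3) The time $g_n$ is the sum of the jumps of $\tau$ before $L_n$. Insert into $\tau$ a jump of size $y$ at a local time below $l$. On $\{L_n\le l\}$, it counts in $g_n$ only if $y\le n$ and $\tau_l+y\ge n$. Mecke's formula for Poisson processes therefore gives

$$E[g_n;L_n\le l]\le l\int_0^ny\,\pi(y)\,Q(\tau_l\ge n-y)\,dy\le Cl^2\int_0^ny\,\pi(y)(n-y)^{-\alpha}dy\le Cl^2n^{1-2\alpha}.$$

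In the last step we split the integral at $n/2$ and use 2). Markov's inequality gives (8). $\square$

**Proof of lemma 2:** Kill $\xi$ when $L$ exceeds an independent standard exponential variable $\mathbf e$. The Green function of the killed process with respect to $w(y)dy$ is

$$\mathcal G(x,y)=1+2\big(|s(x)|\wedge|s(y)|\big)1_{\{s(x)s(y)>0\}}\le C(\langle x\rangle\wedge\langle y\rangle)^{2\alpha}.$$

Take $k$ integer and $\varepsilon=2\min_{\mathcal K}\alpha/k$. For $0\le j<k$, assumption 1 ii) gives

$$\int\mathcal G(x,y)|\psi(y)|^2\langle y\rangle^{j\varepsilon}w(y)\,dy\le C\langle x\rangle^{(j+1)\varepsilon}\int|\psi(y)|^2\langle y\rangle^{1-\varepsilon}dy\le C\langle x\rangle^{(j+1)\varepsilon}.$$

Kac's moment formula [FP 99] expresses $E(\operatorname{tr}J_{\tau_{\mathbf e}})^k$ as $k!$ times the $k$-fold iterate of this kernel. Hence $E(\operatorname{tr}J_{\tau_1})^k\le C$ for every $k$.

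The process $(S_{\tau_u},J_{\tau_u})_u$ has stationary independent increments, and $EJ_{\tau_u}=uM$ by (5). The first bound in (9) follows from the Burkholder–Davis–Gundy and Rosenthal inequalities. For the second, bound $\Delta_l$ by the maximum of the i.i.d. oscillations over the intervals $[\tau_j,\tau_{j+1}]$, $j<l$. The third follows from the first by Markov's inequality.

The first two bounds in (10) follow from (9) and

$$|U_t|\le|\vartheta|1_{\{J_t\not\ge I\}}+\frac{|S_t|}{1\vee\lambda_{\min}(J_t)}.$$

For the third, note that $E[S_{\tau_l}S_{\tau_l}^\top]=lM$. On $\{J_{\tau_l}\ge I\}$ we have

$$U_{\tau_l}-(lM)^{-1}S_{\tau_l}=J_{\tau_l}^{-1}(lM-J_{\tau_l})(lM)^{-1}S_{\tau_l},$$

so by (9) the left-hand side is $O(1/l)$ in $L^2$. $\square$

## 2 Convergence

### 2.1 Moments at the last visit and along a long excursion

The first proposition says that, well below its typical size $n^\alpha$, the local time $L_n$ has nearly constant density $\beta n^{-\alpha}$. In that range, the path up to $g_n$ behaves like the path up to $\tau_u$ with $u$ deterministic.

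**Proposition 1:** Let $F_t=\varphi(L_t,S_t,J_t)$ with $\varphi$ measurable. Let $l\ge1$, let $\mathcal I\subset[0,2l]$ be an interval, and suppose $|F_t|\le F^*$ whenever $L_t\in\mathcal I$.

a) $E[|F_{g_n}|;L_n\in\mathcal I]\le C\|F^*\|_4\,ln^{-\alpha}$.

b) For every $\varepsilon>0$, uniformly in $\vartheta\in\mathcal K$, $l\le n^{\alpha-\varepsilon}$, $\mathcal I$ and $F$,

$$E[F_{g_n};L_n\in\mathcal I]=\beta n^{-\alpha}\int_{\mathcal I}EF_{\tau_u}\,du+o\big(\|F^*\|_4\,ln^{-\alpha}\big).$$

c) Suppose that $\|F^*\|_4\le C$ for all blocks $\mathcal I=(l,2l]$, and that $E_{\vartheta'}F_{\tau_u}\to f$ as $(u,\vartheta')\to(\infty,\vartheta)$. Then for $0<a<a'<\alpha(\vartheta)$, as $(n,\vartheta')\to(\infty,\vartheta)$,

$$\frac{n^{\alpha(\vartheta')}}{\log n}\,E_{\vartheta'}\Big[\frac{F_{g_n}}{L_n};\ n^a<L_n\le n^{a'}\Big]\longrightarrow\beta\,(a'-a)f .$$

Combining a) with (10), we get for all $p\ge2$ and $l\ge1$

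$$E[|T_n-\vartheta|^p;L_n\le1]\le Cn^{-\alpha},\qquad E[|T_n-\vartheta|^p;l<L_n\le2l]\le Cl^{-p/2}\min(1,ln^{-\alpha}). \tag{11}$$

**Proposition 2:** Let $\vartheta_n\to\vartheta\in\Theta$, $v_n=n^{\alpha(\vartheta_n)}$ and $0<a<\alpha(\vartheta)$. Under $Q^{\vartheta_n}$ the following holds.

a) $\sqrt{v_n}(T_n-\vartheta_n)\to Z$ and $J_n/v_n\to\Sigma V$ in law.

b) We have
$$\frac{v_n}{\log n}E\big[(T_n-\vartheta_n)(T_n-\vartheta_n)^\top;L_n>n^a\big]\longrightarrow\frac{\alpha-a}{\Gamma(1-\alpha)}\Sigma^{-1}.$$
Without the restriction $L_n>n^a$, the limit is the same expression with $a=0$.

c) $v_nE[|\hat\vartheta^\circ_n-T_n|^2;L_n>n^a]\to0$.

By c) and (7), $T_n$ and the ML estimator are asymptotically equivalent at rate $\sqrt{v_n}$. They differ when $L_n$ is small, and then the last excursion matters. Let $N_t(\omega)$ and $K_t(\omega)$ be the functionals $S_t$ and $J_t$ along an excursion $\omega$, stopped at $\zeta$. Put

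$$X_t(u)=\big((1+u)M+K_t\big)^{-1}N_t,\qquad q_t(u)=\mathbf n\big[|X_t(u)|_M^2;\ \zeta>t\big].$$

**Proposition 3:** Fix $\vartheta\in\Theta$.

a) For all fixed $a,l>0$,
$$\int_0^{n^a}q_n(u)\,du\sim2\alpha\beta\,n^{-\alpha}\log n,\qquad\int_0^lq_n(u)\,du=o(n^{-\alpha}\log n).$$

b) For large $n$, $|q_t(u)-q_n(u)|\le Cn^{-\alpha-1/20}$ whenever $u\ge0$ and $n-n^{1/8}\le t\le n$.

### 2.2 The proofs

**Proof of proposition 1:** We may assume $ln^{-\alpha}\le1$, since otherwise a) is trivial. By Hölder's inequality and (8), the event $\{g_n>n/2\}$ contributes at most $C\|F^*\|_4(ln^{-\alpha})^{3/2}$. By (6), its complement contributes

$$\int_{\mathcal I}E\big[F_{\tau_u}\bar\Pi(n-\tau_u);\ \tau_u\le n/2\big]du .$$

The factor $n^\alpha\bar\Pi(n-\tau_u)1_{\{\tau_u\le n/2\}}$ is bounded by lemma 1. This proves a).

If $l\le n^{\alpha-\varepsilon}$, then $\tau_{2l}/n\to0$ in probability by (7). The factor then tends to $\beta$ in $L^2$, uniformly, and b) follows by Cauchy–Schwarz.

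For c), apply b) to $F_t/L_t$ on each of the $O(\log n)$ dyadic blocks partitioning $(n^a,n^{a'}]$. $\square$

**Proof of proposition 2:** a) Consider the Lévy processes $(S_{\tau_{v_nu}}/\sqrt{v_n},\ \tau_{v_nu}/n)_{u\ge0}$. By (9) and Lyapunov's theorem, the first component converges to Brownian motion with covariance $M$. By lemma 1, the second converges to the subordinator with exponent $bq^\alpha$.

For Lévy processes, convergence at time $1$ implies functional convergence ([JS 87], VII.3.6). So the pair is tight, and every limit point is a Lévy process with one continuous and one pure jump component. The two components are therefore independent. It follows that $L_n/v_n\to V/b$ jointly with the first component.

By (9) and monotonicity, $J_{\tau_{v_nu}}/v_n\to uM$ locally uniformly in probability. Both claims follow, since $g_n=\tau_{L_n-}\le n\le\tau_{L_n}$ and $M/b=\Sigma$.

b) Apply proposition 1 c) to the entries of $F_t=L_tU_tU_t^\top$, using (10). The range $n^a<L_n\le n^{a'}$ contributes $\beta(a'-a)M^{-1}$, and $\beta M^{-1}=\Sigma^{-1}/\Gamma(1-\alpha)$. By (11) with $p=2$, the normalized contributions of $\{L_n>n^{a'}\}$ and $\{L_n\le n^a\}$ are at most $C(\alpha-a')+o(1)$ and $Ca+o(1)$. Let $a'\uparrow\alpha$, and for the last claim also $a\downarrow0$.

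c) Let $l\ge n^a$ and consider the event

$$\lambda_{\min}(J_{\tau_l})\ge cl,\qquad \sup_{t\le\tau_{2l}}|S_t|\le l,\qquad \Delta_{2l}\le l^{1/4}.$$

By (9), its complement has probability $O(l^{-k})$ for every $k$. On this event, if $l<L_n\le2l$,

$$|\hat\vartheta^\circ_n-T_n|=\big|J_n^{-1}\big(S_n-S_{g_n}-(J_n-J_{g_n})U_{g_n}\big)\big|\le Cl^{-3/4}.$$

By (7) and (10), the block $(l,2l]$ contributes at most $Cl^{-1/2}v_n^{-1}+Cl^{-k}$ to the expectation. Sum over dyadic $l\ge n^a$, with $k$ large. $\square$

**Proof of proposition 3:** Write $\mathbf n_t=\mathbf n(\,\cdot\mid\zeta>t)$ and $N^*=\sup_t|N_t|$. Let $N^1$ and $K^{11}$ denote first entries, and $e_1$ the first unit vector.

1) *Crude bounds.* We have $1-\exp(-\mathbf n(N^*+|K_\zeta|>y))\le Q(2\Delta_1>y)$. By (9), therefore, $\mathbf n(N^*+|K_\zeta|>y)=O(y^{-k})$ as $y\to\infty$, for every $k$. Hence $\mathbf n_n[(1+N^*+|K_\zeta|)^k]\le Cn^\alpha$ for every $k$, and Jensen's inequality gives

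$$\mathbf n_n[(N^*)^2]\le n^{o(1)},\qquad \mathbf n_n[\log(1+|K_\zeta|)]=o(\log n). \tag{12}$$

2) *Position of the excursion.* Let $\bar\Pi^\pm$ be the parts of $\bar\Pi$ coming from excursions above and below $x_0$. Let $Q_x$ be the law of the diffusion started at $x$. By (5) and the strong Markov property, with the sign of $x-x_0$,

$$Q_x(H>t)\le2|s(x)|\,\bar\Pi^\pm(t),\qquad\text{hence}\qquad Q_x(H>t)\le C\langle x\rangle^{2\alpha}t^{-\alpha}. \tag{13}$$

So there is $C_0$ with $Q_x(H>C_0y^2)\le\frac12$ whenever $\langle x\rangle\le y$. By the Markov property and lemma 1, for $t\ge1$,

$$\mathbf n(\langle\omega_t\rangle\le y,\ \zeta>t)\le2\,\mathbf n(t<\zeta\le t+C_0y^2)\le Cy^2t^{-1-\alpha}.$$

Integrating over $y$, we get

$$\mathbf n[\langle\omega_t\rangle^{-p};\zeta>t]\le Ct^{-\alpha-p/2},\qquad0<p<2,\quad t\ge1. \tag{14}$$

3) *Information for $\vartheta_1$.* We claim that

$$\limsup_{n\to\infty}\frac{\mathbf n_n[K^{11}_n]}{\log n}\le\frac1{2\alpha}. \tag{15}$$

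Fix $\delta\in(0,1)$. The Markov property and (5) give

$$\mathbf n[K^{11}_{\delta n};\zeta>n]\le\int f_1^2(x)\,Q_x\big(H>(1-\delta)n\big)\,w(x)\,dx .$$

The region $|x|>\sqrt n$ contributes $O(n^{-\alpha})$. On $|x|\le\sqrt n$, use (13) together with $2|s|wf_1^2\sim1/(\alpha|x|)$. This region contributes at most $(1+o(1))\,\bar\Pi((1-\delta)n)\log n/(2\alpha)$.

For $\delta n\le t<n$, (13) and (14) give

$$\mathbf n[f_1^2(\omega_t);\zeta>n]\le C(n-t)^{-\alpha}\,\mathbf n[\langle\omega_t\rangle^{2\alpha-2};\zeta>t]\le C(n-t)^{-\alpha}t^{-1}.$$

The integral of this over $[\delta n,n]$ is $O(n^{-\alpha})$. Letting $\delta\downarrow0$ proves (15).

4) *Change of parameter.* Apply the strong Markov property at the first time $|\omega-x_0|=\varepsilon$, then Girsanov's theorem, then Fatou's lemma as $\varepsilon\downarrow0$. For every $h\in\mathbb R^d$ this gives

$$\mathbf n\big[e^{h^\top N_n-\frac12h^\top K_nh};\zeta>n\big]\le\liminf_{\varepsilon\downarrow0}\frac1{2\varepsilon}\sum_\pm Q^{\vartheta+h}_{x_0\pm\varepsilon}(H>n). \tag{16}$$

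If $\vartheta+h\in\Theta$, the right-hand side is at most $\bar\Pi_{\vartheta+h}(n)$, by (13). For all $h$ it is at most $C(1+|h|)$. To see this, compare with Brownian motion whose drift has size $\sup_x|(\vartheta+h)^\top\psi(x)|$ and points away from $x_0$.

5) Put $\mathcal Q_n(u)=\mathbf n_n[N_n^\top((1+u)M+K_n)^{-1}N_n]$, which is nonincreasing in $u$. We show that

$$\mathcal Q_n(l)\sim2\alpha\log n\qquad\text{for every fixed }l\ge0. \tag{17}$$

For the upper bound, integrate (16) over $h\sim\mathcal N(0,M^{-1})$:

$$\mathbf n_n\Big[\det(I+M^{-1}K_n)^{-1/2}\exp\big(\tfrac12N_n^\top(M+K_n)^{-1}N_n\big)\Big]\le\frac C{\bar\Pi(n)} .$$

Jensen's inequality and (12) give $\mathcal Q_n(0)\le(2\alpha+o(1))\log n$.

For the lower bound, take $h=-\delta e_1$ in (16), with $\delta>0$ small. Then $\alpha(\vartheta+h)=\alpha+\delta$, and Jensen's inequality gives

$$-\delta\,\mathbf n_n[N^1_n]-\tfrac12\delta^2\,\mathbf n_n[K^{11}_n]\le-\delta\log n+O(1).$$

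Use (15) and let $\delta\downarrow0$. We obtain $\mathbf n_n[N_n^1]\ge(1-o(1))\log n$. Now use $x^\top A^{-1}x\ge2h^\top x-h^\top Ah$, valid for positive definite $A$, with $h=2\alpha e_1$:

$$\mathcal Q_n(l)\ge4\alpha\,\mathbf n_n[N_n^1]-4\alpha^2\big((1+l)M_{11}+\mathbf n_n[K^{11}_n]\big)\ge(2\alpha-o(1))\log n .$$

This proves (17).

6) The derivative of $N_n^\top((1+u)M+K_n)^{-1}N_n$ in $u$ is $-|X_n(u)|_M^2$. Therefore

$$\int_0^lq_n(u)\,du=\bar\Pi(n)\big(\mathcal Q_n(0)-\mathcal Q_n(l)\big).$$

By (12), $\mathcal Q_n(n^a)\to0$. Part a) now follows from (17).

7) Let $n-n^{1/8}\le t\le n$. Under $\mathbf n$, the increments of $N$ after time $t$ form a martingale whose bracket is the increment of $K$. By (2) and (14),

$$\mathbf n\big[|N_n-N_t|^2+|K_n-K_t|;\zeta>t\big]\le C\int_t^n\mathbf n[|\psi(\omega_r)|^2;\zeta>r]\,dr\le Cn^{-\alpha-1/8}.$$

We also have $|X_t(u)|\le CN^*$ and

$$|X_t(u)-X_n(u)|\le C\big(|N_n-N_t|+N^*|K_n-K_t|\big).$$

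By 1), the set $\{N^*>n^{1/200}\}$ contributes $O(n^{-k})$ to $q_t(u)$ and to $q_n(u)$, for every $k$. On its complement use Cauchy–Schwarz and $\mathbf n(t<\zeta\le n)\le Cn^{-\alpha-7/8}$. This gives $|q_t(u)-q_n(u)|\le Cn^{1/100}n^{-\alpha-1/16}$, which implies b). $\square$

## 3 Minimax bounds and optimal estimator sequences

### 3.1 Comparison of estimators locally at $\vartheta\in\Theta$

A loss function is *subconvex* if its sets $\{\ell\le t\}$ are convex and symmetric. Infima over $T$ run over all estimators based on the path up to time $n$. For bounded $\ell$, the bound in the first theorem is that of [HZ 17], theorem 2.

**Theorem 1:** Let $\ell:\mathbb R^d\to[0,\infty)$ be continuous and subconvex. Fix $\vartheta\in\Theta$, put $\delta_n=n^{-\alpha(\vartheta)/2}$, and let

$$\mathcal R_{n,r}(T)=\sup_{|h|\le r}E_{\vartheta+\delta_nh}\,\ell\big(\delta_n^{-1}(T-\vartheta)-h\big).$$

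a) $\lim_{r\to\infty}\liminf_{n\to\infty}\inf_T\mathcal R_{n,r}(T)\ge E\ell(Z)$.

b) $\mathcal R_{n,r}(T_n)\to E\ell(Z)\in[0,\infty]$ for every $r<\infty$. Moreover, $E_{\vartheta_n}\ell(n^{\alpha(\vartheta_n)/2}(T_n-\vartheta_n))\to E\ell(Z)$ for every sequence $\vartheta_n\to\vartheta$.

This covers all powers $|x|^p$ with $p<2$. For $p\ge2$ the bound is infinite, and another normalization is needed. For a symmetric nonnegative definite matrix $W$, put

$$R_n^W(T,\vartheta)=\frac{n^{\alpha(\vartheta)}}{\log n}\,E_\vartheta|T-\vartheta|_W^2,\qquad \kappa_W(\vartheta)=\frac{\operatorname{tr}(W\Sigma(\vartheta)^{-1})}{\Gamma(1-\alpha(\vartheta))}.$$

**Theorem 2:** a) $R_n^W(T_n,\vartheta)\to\alpha(\vartheta)\kappa_W(\vartheta)$, uniformly on compact subsets of $\Theta$.

b) Fix $\vartheta\in\Theta$. Let $r_n\to0$ with $\log(1/r_n)/\log n\to\gamma\in[0,\alpha(\vartheta)/2)$. Then

$$\lim_{n\to\infty}\ \inf_T\ \sup_{|\vartheta'-\vartheta|\le r_n}R_n^W(T,\vartheta')=\big(\alpha(\vartheta)-2\gamma\big)\,\kappa_W(\vartheta).$$

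c) Let $p>2$. Then $E_\vartheta|T_n-\vartheta|^p\le Cn^{-\alpha(\vartheta)}$ on compact sets. For $r_n=n^{-\gamma}$ with $0<\gamma<\alpha(\vartheta)/2$,

$$\inf_T\sup_{|\vartheta'-\vartheta|\le r_n}E_{\vartheta'}|T-\vartheta'|^p\asymp n^{-\alpha(\vartheta)}r_n^{p-2}.$$

**Remark 1:** By a) and b), $T_n$ is exactly minimax for quadratic loss on neighbourhoods that shrink more slowly than any power of $n$. The same holds for fixed neighbourhoods whose radius tends to zero after $n\to\infty$, as in [IH 81]. If $r_n\log n\to0$, the norming $n^{\alpha(\vartheta')}$ may be replaced by $n^{\alpha(\vartheta)}$.

**Theorem 3:** Fix $\vartheta\in\Theta$ and take $W=\Sigma(\vartheta)$. Then

$$\lim_{n\to\infty}R_n^W(\hat\vartheta^\circ_n,\vartheta)=\frac{(m+3)\,\alpha}{\Gamma(1-\alpha)}=\frac{m+3}{m+1}\,\lim_{n\to\infty}R_n^W(T_n,\vartheta).$$

For every positive definite $W$, both $T=\hat\vartheta_n$ and $T=\hat\vartheta_n^\circ$ satisfy

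$$\liminf_{n\to\infty}R_n^W(T,\vartheta)\ge\alpha\kappa_W+\frac{2\alpha}{\Gamma(1-\alpha)}\lambda_{\min}\big(\Sigma^{-1/2}W\Sigma^{-1/2}\big)>\alpha\kappa_W .$$

For the unguarded estimator $\hat\vartheta_n$ we claim only this lower bound, since assumption 1 does not control inverse moments of $J_n$.

### 3.2 The proofs

**Proof of theorem 1:** a) Replace $\ell$ by $\ell\wedge k$, and give $h$ the prior $\mathcal N(0,z^2I)$. The posterior is Gaussian with covariance $(\delta_n^2J_n+z^{-2}I)^{-1}$. For each $h$, proposition 2 a) gives $\delta_n^2J_n\to\Sigma V$ in law under $Q^{\vartheta+\delta_nh}$. By Anderson's lemma, the lower limit of the Bayes risk is therefore at least

$$E\,(\ell\wedge k)\big((\Sigma V+z^{-2}I)^{-1/2}G\big).$$

The Bayes risk of any $T$ is at most $\mathcal R_{n,r}(T)+kP(|h|>r)$. Let $r$, then $z$, then $k$ tend to infinity.

b) We first show that

$$Q^\vartheta(|T_n-\vartheta|>y)\le Cn^{-\alpha}y^{-2}\qquad\text{for all }y>0. \tag{18}$$

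For $y\le1$, bound $Q(L_n\le y^{-2})$ by (7). On the blocks $l=2^jy^{-2}$, $j\ge0$, use Markov's inequality and (11) with $p=4$. Their total is at most $Cy^{-4}n^{-\alpha}\sum l^{-1}\le Cn^{-\alpha}y^{-2}$. For $y>1$, sum (11) with $p=4$ over all blocks.

Now let $\vartheta_n\to\vartheta$ and $Z_n=c_n(T_n-\vartheta_n)$, where $c_n\sim n^{\alpha(\vartheta_n)/2}$. This covers both claims in b). By proposition 2, $Z_n\to Z$ in law. If $E\ell(Z)=\infty$, Fatou's lemma finishes the proof.

Otherwise, for $t\ge\ell(0)$ let $y(t)$ be the inradius of the closed symmetric convex set $\{\ell\le t\}$. If it is finite, the set lies in a slab $\{|v^\top x|\le y(t)\}$ with $|v|=1$. From (4) and the behaviour of $V$ near zero, $P(|v^\top Z|>y)\ge c(1\wedge y^{-2})$ for all unit vectors $v$. With (18) we obtain

$$Q^{\vartheta_n}(\ell(Z_n)>t)\le C\big(1\wedge y(t)^{-2}\big)\le C'P(\ell(Z)>t).$$

Dominated convergence in $\int_0^\infty Q^{\vartheta_n}(\ell(Z_n)>t)\,dt$ proves b). $\square$

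**Proof of theorem 2:** 1) *Upper bounds.* Part a) is proposition 2 b). It also gives the upper bound in b) when $\gamma=0$.

For $\gamma>0$, use $T_n$ if $L_n>r_n^{-2}$, and the centre $\vartheta$ otherwise. By (7), the second case contributes $O(n^{-\alpha(\vartheta')})$ to the mean squared error. For the first case, apply proposition 2 b) and let $a\uparrow2\gamma$.

The first claim in c) follows by summing (11). For the upper bound in the second claim, project $T_n$ onto the ball. Its error is then at most $\min(|T_n-\vartheta'|,2r_n)$, and we integrate (18).

2) *A weighted van Trees inequality.* Let $\phi_n$ be a fixed smooth probability density with compact support in the unit ball and finite Fisher information, rescaled to the ball of radius $r_n$ around $\vartheta$. Put

$$\varrho(\vartheta')=\phi_n(\vartheta')\,n^{\alpha(\vartheta')},\qquad \mathbb E[\,\cdot\,]=\int E_{\vartheta'}[\,\cdot\,]\,\varrho(\vartheta')\,d\vartheta'.$$

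Here $M=M(\vartheta)$ is fixed and $S$ denotes the score at $\vartheta'$. For each path, integrate by parts in $\vartheta'$ against $\varrho$ times the likelihood. For every bounded statistic $\chi\ge0$ and every $T$ of finite Bayes risk, this gives

$$\mathbb E\big[\chi\,(T-\vartheta')^\top WM^{-1}(S_n+\nabla\log\varrho)\big]=\operatorname{tr}(WM^{-1})\,\mathbb E\chi .$$

Write $S_n+\nabla\log\varrho=S_{g_n}+\mathcal D$. By Cauchy–Schwarz,

$$\mathbb E\big[|T-\vartheta'|_W^2;\chi>0\big]\ge\frac{\big(\operatorname{tr}(WM^{-1})\,\mathbb E\chi\big)^2}{\mathbb E\big[\chi^2|M^{-1}(S_{g_n}+\mathcal D)|_W^2\big]}. \tag{19}$$

On $\{L_n\le2l\}$ we have $|\mathcal D|\le\Delta_{2l}+|\nabla\log\phi_n|+\log n$. By (9), $\Delta_{2l}\le l^{1/4}$ outside an event that is negligible to every polynomial order in $l$. Hence (7) gives, for fixed $a>0$ and $l\ge n^a$,

$$\mathbb E\big[|\mathcal D|^2;l<L_n\le2l\big]\le Cl\big(l^{1/2}+r_n^{-2}+\log^2n\big). \tag{20}$$

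3) *Lower bound in b).* We may assume $W\ne0$. Choose $2\gamma<a<a'<\alpha(\vartheta)$ and

$$\chi=L_n^{-1}\,1_{\{n^a<L_n\le n^{a'}\}}.$$

Apply proposition 1 c) with $F=1$ and with $F_t=S_tS_t^\top/L_t$:

$$\frac{\mathbb E\chi}{\log n}\to\beta(a'-a),\qquad\frac{\mathbb E[\chi^2S_{g_n}S_{g_n}^\top]}{\log n}\to\beta(a'-a)M .$$

Since $a>2\gamma$, summing (20) over dyadic blocks gives $\mathbb E[\chi^2|\mathcal D|^2]\to0$. So the right-hand side of (19) is asymptotic to

$$\beta(a'-a)\operatorname{tr}(WM^{-1})\log n=(a'-a)\,\kappa_W\log n .$$

The left-hand side is at most $\log n\cdot\sup_{|\vartheta'-\vartheta|\le r_n}R_n^W(T,\vartheta')$. Let $a\downarrow2\gamma$ and $a'\uparrow\alpha(\vartheta)$.

4) *Lower bound in c).* Take $W=I$, $l=r_n^{-2}$ and $\chi=1_{\{l<L_n\le2l\}}$. Proposition 1 b) gives $\mathbb E\chi\asymp l$. By proposition 1 a) and (20), the denominator in (19) is $O(l^2)$. Hence $\mathbb E[\chi|T-\vartheta'|^2]\ge c$, and Hölder's inequality yields

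$$\mathbb E|T-\vartheta'|^p\ge c\,(\mathbb E\chi)^{1-p/2}\ge c'r_n^{p-2}.$$

Finally, $n^{\alpha(\vartheta')}\sim n^{\alpha(\vartheta)}$ uniformly on the ball. $\square$

**Proof of theorem 3:** Fix $0<a<\alpha/24$. The constants below do not depend on $a$, except in $o(\cdot)$ terms.

1) By proposition 2 b) and c), for every $W$,

$$\frac{n^\alpha}{\log n}\,E\big[|U_n|_W^2;L_n>n^a\big]\longrightarrow(\alpha-a)\,\kappa_W. \tag{21}$$

2) By (6), (7) and (8),

$$Q(L_n\le n^a,\ g_n>n^{1/8})\le\bar\Pi(n/2)\,n^a\,Q(\tau_{n^a}>n^{1/8})+Cn^{2a-2\alpha}\le Cn^{2a-9\alpha/8}.$$

By (9), $\|U_n1_{\{L_n\le n^a\}}\|_k=O(n^{a/2})$ for every $k$. Since $3a<\alpha/8$, Hölder's inequality with large $k$ shows that this event contributes $o(n^{-\alpha})$ to $E|U_n|^2$. It remains to study

$$\mathcal A=\{L_n\le n^a,\ g_n\le n^{1/8}\}.$$

3) Let $X=X_{n-g_n}(L_n)$, evaluated along the excursion straddling $n$. By (7), $Q(\tau_{n^a}\le n^{1/8})\to1$. So (6) and proposition 3 give

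$$E[|X|_M^2;\mathcal A]=\int_0^{n^a}E\big[q_{n-\tau_u}(u);\tau_u\le n^{1/8}\big]du\sim2\alpha\beta\,n^{-\alpha}\log n .$$

4) On $\{J_n\ge I\}$ we have the identity

$$U_n-X=J_n^{-1}\Big(S_{g_n}-\big(J_{g_n}-(1+L_n)M\big)X\Big).$$

Otherwise $U_n=-\vartheta$ and $J_{g_n}\not\ge I$. In both cases $|U_n-X|\le\rho_{g_n}(1+|X|)$, where

$$\rho_t=\frac{|S_t|+|J_t-(1+L_t)M|}{1\vee\lambda_{\min}(J_t)}+(1+|\vartheta|)\,1_{\{J_t\not\ge I\}} .$$

By (9), $E\rho_{\tau_u}^2\le C/(1+u)$. Using (6) and proposition 3 b), and then proposition 3 a), we get

$$E[|U_n-X|^2;\mathcal A]\le C\int_0^{n^a}\frac{n^{-\alpha}+q_n(u)}{1+u}\,du\le\big(Ca+o(1)\big)\,n^{-\alpha}\log n .$$

In the last step, split the integral of $q_n(u)/(1+u)$ at a fixed $l$, and let $l\to\infty$ after $n\to\infty$.

5) Combine 2), 3) and 4) by Minkowski's inequality, and recall that $\Sigma=M/b$:

$$\limsup_{n\to\infty}\Big|\frac{n^\alpha}{\log n}E\big[|U_n|_\Sigma^2;L_n\le n^a\big]-\frac{2\alpha}{\Gamma(1-\alpha)}\Big|\le C\sqrt a. \tag{22}$$

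For $W=\Sigma$ we have $\kappa_W=(m+1)/\Gamma(1-\alpha)$. Adding (21) and (22) and letting $a\downarrow0$ gives the first claim.

For general $W$, use $|x|_W^2\ge\lambda_{\min}(\Sigma^{-1/2}W\Sigma^{-1/2})\,|x|_\Sigma^2$ on $\{L_n\le n^a\}$. This gives the second claim for $\hat\vartheta^\circ_n$.

Finally, proposition 1 a) and (9), summed over dyadic blocks, give

$$Q(J_n\not\ge I)\le Q(J_{g_n}\not\ge I)\le Cn^{-\alpha}.$$

Hence $E|\hat\vartheta_n-\vartheta|_W^2\ge E|U_n|_W^2-Cn^{-\alpha}$, and the lower bound holds for $\hat\vartheta_n$ as well. $\square$
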